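\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Trading Memory for Bandwidth in Decentralized Multihypothesis Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor keeps one of $S$ memory states between observations and sends one of $l$ symbols per observation to a fusion center, which tests $M\ge2$ simple hypotheses sequentially. We determine how much asymptotic efficiency is lost relative to the centralized test, up to constant factors, for all $S$ and $l$ at once. The densities are assumed to be analytic and to satisfy tameness and moment conditions that hold, for example, for multivariate normal hypotheses. Up to a bounded number of bits, the memory and message sizes that permit a loss $\eps$ form $\frac12\log_2(1/\eps)$ times a convex polygonal region. Its vertices are given by ranks of the derivative of the log-likelihood ratios. The region is attained by a sigma-delta quantizer with cells of unequal side lengths. The converse allows feedback and randomization, and follows from an inequality for the entropy gained by adding a random point of a curved surface to an independent lattice-valued vector.
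\end{abstract}

\section{Introduction}

Sequential tests of several hypotheses are used whenever observations are costly and one of a few known signals has to be identified. If the decision maker sees the raw data, likelihood ratio tests are asymptotically Bayes; see Baum and Veeravalli \cite{bv} and Dragalin, Tartakovsky and Veeravalli \cite{dtv}. In a sensor network the decision maker sees only quantized messages, and the answer depends on what the sensor can remember, as emphasized by Veeravalli, Ba\c{s}ar and Poor \cite{vbp}.

The two extremes are understood. A sensor with unlimited memory can match the centralized test to first order with binary messages; see Mei \cite{mei} and Fellouris and Moustakides \cite{fm}. For a sensor that remembers no raw data, Wang and Mei \cite{wm,wm2} found asymptotically Bayes multihypothesis tests, based on maximin quantizers. In their example with three normal means, the efficiency relative to the centralized test is about $0.63$. Such a gap can be reduced by enlarging the message alphabet, which is the subject of high-rate quantization for detection \cite{poor,gh,vb,inan}. It can also be reduced by adding memory. Inference with finite memory has its own literature, from Cover \cite{cover} and Hellman and Cover \cite{hc} to the recent bounds of Wu, Wang and Deng \cite{wwd} for streaming mean estimation, but there no stream of messages leaves the device. We know of no earlier result that gives the rate of exchange between the two resources.

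This paper finds that rate for a single sensor and analytic densities satisfying Assumptions \ref{as:1} and \ref{as:2} below. Let $Z(X)\in\R^k$ be a basis, modulo constants, of the log-likelihood ratios of the true hypothesis against its nearest alternatives. For any subspace $V\subset\R^k$, the sensor can accumulate the $V$-component of $Z$ in memory and transmit the rest immediately. It then stores $\dim V$ real numbers and sends $\rho(V)$ real numbers per step, where $\rho(V)$ is the rank of the map $Z \bmod V$. We prove that the convex hull of the points $(\dim V,\rho(V))$ describes everything that can be achieved, to within a bounded number of bits. For real observations the loss is of order $l^{-2}S^{-2/k}$, so $k$ bits of memory replace one bit of every message. For vector observations the exchange rate may be fractional, and it may change as memory is added.

Counting the possible outputs of the sensor gives the converse when $S$ or $l$ is bounded. In general it does not even give the right exponent. Our converse follows the entropy of the stored likelihood ratio over time, and its main step is an entropy inequality, Theorem \ref{th:ent}. The proof uses Stam's Fisher information method \cite{stam} and two ideas from the theory of Brascamp--Lieb inequalities \cite{bcct,cc}: splitting along critical subspaces, and passing to isotropic position. That slow entropy growth under convolution is explained by subspaces is also the theme of Hochman's inverse theorem \cite{hoch}. The quantizer builds on sigma-delta modulation \cite{gray}.

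Section II formulates the problem. Section III reduces the Bayes risk to a maximin information number. Section IV states the tradeoff, Section V constructs a quantizer that attains it, and Section VI proves that no quantizer does better. Section VII gives examples.

\section{Notations and Problem Formulation}

The sensor observes i.i.d.\ vectors $X_1,X_2,\dots$ in a connected open set $\Omega\subset\R^q$. Under hypothesis $\mathbf H_m$, $0\le m\le M-1$, their law is $\PP_m$, with Lebesgue density $f_m$. At time $i$ the sensor produces a message $U_i\in\{1,\dots,l\}$ and a new memory state $Y_i\in\{1,\dots,S\}$:
\begin{equation}\label{eq:model}
(U_i,Y_i)=\phi_i(X_i,Y_{i-1};U_{[1,i-1]},\omega).
\end{equation}
Here $S\ge1$, $l\ge2$, $Y_0$ is fixed, and $U_{[1,i]}=(U_1,\dots,U_i)$. The random seed $\omega$ is independent of the data and the hypothesis, and is known at both ends. The maps $\phi_i$ are arbitrary measurable functions. Thus feedback, randomization and a clock are free, and $S$ limits only what the sensor privately retains about its data. The model of \cite{wm} is the case $S=1$, $l=2$.

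From the seed and the messages, the fusion center chooses a stopping time $N$ and a decision $D$. Fix prior probabilities $\pi_m>0$ and losses $W(m,j)>0$ for $j\ne m$. At cost $c$ per observation, the risk of a test is
\[
\sum_m\pi_m\Big(c\,\E_mN+\sum_{j\ne m}W(m,j)\PP_m(D=j)\Big).
\]
Let $\mathcal R_c(S,l)$ be its infimum over tests of the form (\ref{eq:model}), and let $\mathcal R_c^{\cen}$ be its infimum over tests that see the raw data.

\medskip
\textit{Problem (P):} Determine how the asymptotic efficiency
\[
\mathrm{eff}(S,l)=\lim_{c\to0}\mathcal R_c^{\cen}/\mathcal R_c(S,l)
\]
depends on $S$ and $l$.
\medskip

An \emph{$(S,l)$-quantizer} $\phi$ of length $n$ consists of $n$ steps of (\ref{eq:model}). Let $I(m,j;\phi)$ be $1/n$ times the Kullback--Leibler (K-L) divergence of the law of $(\omega,U_{[1,n]})$ under $\PP_m$ from its law under $\PP_j$. Quantizers can be concatenated, with the memory reset at each junction, and their divergences then add. In particular, repeating $\phi$ with independent seeds does not change $I(m,j;\phi)$. Put $\ell_{mj}=\log(f_m/f_j)$, $I(m,j)=\E_m\ell_{mj}(X)$, and
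\[
I_{\cen}(m)=\min_{j\ne m}I(m,j),\qquad
I_{S,l}(m)=\sup_\phi\,\min_{j\ne m}I(m,j;\phi),
\]
where the supremum is over $(S,l)$-quantizers of all lengths. By the chain rule, $I_{1,2}(m)$ is the maximin information number of \cite{wm}.

We impose two regularity conditions.

\begin{assumption}\label{as:1}
The $f_m$ are distinct, positive and real analytic on $\Omega$. The functions $\ell_{mj}$ have finite moments of all orders under every hypothesis, and are definable in an o-minimal expansion of the real field.
\end{assumption}

Definability excludes unending oscillation. It holds for functions built from polynomials, $\exp$ and $\log$ by arithmetic and composition \cite{wilkie}. We use only the following consequence \cite{vdd}. If $Z:\Omega\to\R^k$ is definable, there is an $N_0$ such that the intersection of $Z(\Omega)$ with any product of closed intervals, points included, has at most $N_0$ connected components.

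\begin{assumption}\label{as:2}
For each $m$ the following hold.
\begin{enumerate}
\item[(a)] There is a $C^1$ function $\kappa:\Omega\to[2,\infty)$ with compact sublevel sets and $\E_m\log\kappa(X)<\infty$, such that $\nabla\kappa$ and the first two derivatives of every $\log f_j$ are bounded by a power of $\kappa$.
\item[(b)] If $g$ is a polynomial in the first derivatives of the $\ell_{mj}$ and does not vanish identically on $\Omega$, then $\E_m\big|\log|g(X)|\big|<\infty$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:2} is needed only for the converse. Both assumptions hold for distinct nondegenerate multivariate normal laws: take $\kappa=2+|x|^2$, and note that $g$ is a polynomial in $x$. They also hold for the univariate gamma, Student and logistic location families, where $g$ is a rational function of $x$ or $e^x$.

Logarithms are natural. The letter $C$ denotes positive constants that may change from line to line and may depend on the densities, but not on $S$, $l$ or the quantizer. We write $a\asymp b$ for $b/C\le a\le Cb$.

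\section{A Two-Stage Test and Its Bayes Risk}

We first check that the theory of Chernoff \cite{chernoff} and Wang and Mei \cite{wm,wm2} remains valid when the sensor has a hidden state.

\begin{theorem}\label{th:risk}
Under Assumption \ref{as:1}, for fixed $S$ and $l$, as $c\to0$,
\[
\mathcal R_c(S,l)=(1+o(1))\,c|\log c|\sum_m\frac{\pi_m}{I_{S,l}(m)} .
\]
\end{theorem}

\begin{proof}
The vector $(I(m,j;\phi))_{j\ne m}$ is an average over the seed, hence a finite convex combination of the vectors of deterministic quantizers. Concatenate these in nearly the same proportions. Append, for each pair $j\neq j'$, one step that reports whether $f_j(X)>f_{j'}(X)$. For any $\zeta>0$ we obtain in this way deterministic quantizers $\phi^m$ that distinguish every pair of hypotheses and satisfy $\min_jI(m,j;\phi^m)\ge I_{S,l}(m)-\zeta$.

In the first stage, run $\lceil|\log c|^{1/2}\rceil$ copies of $\phi^0$ and compute the maximum likelihood hypothesis $\hat m$. It is correct with probability $1-o(1)$. In the second stage, run copies of $\phi^{\hat m}$ until the second-stage likelihood of one hypothesis is at least $1/c$ times that of every other, and accept that hypothesis. The error probabilities are $O(c)$. The outputs of the copies are i.i.d.\ and finitely valued. Hence, given $\hat m$, the second stage has mean length $(1+o(1))|\log c|/\min_jI(m,j;\phi^{\hat m})$ under $\PP_m$ \cite{bv,dtv}. Letting $\zeta\to0$ gives the upper bound.

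For the lower bound, consider tests of risk $O(c|\log c|)$. Divide time into blocks of length $n$, complete the last block arbitrarily, and reveal the memory state at the end of each block. Given the past, the data of one block can be produced by a deterministic quantizer of length $n'=n+\lceil\log_2S\rceil$, whose last steps transmit the state. By the chain rule, the vector of divergences of all the data is at most $n'\E_m\lceil N/n\rceil$ times a convex combination of vectors $(I(m,j;\phi))_j$ with $\phi$ of length $n'$. Some coordinate $j$ of this combination is at most $I_{S,l}(m)$. Data processing gives
\[
n'(\E_mN/n+1)\,I_{S,l}(m)\ge\PP_m(D=m)\log\frac1{\PP_j(D=m)}-\log2\ge(1-o(1))|\log c| .
\]
Let $c\to0$ and then $n\to\infty$.
\end{proof}

The centralized risk obeys the same formula with $I_{\cen}(m)$ \cite{dtv}. Since $I_{S,l}(m)\ge I_{1,2}(m)>0$, it follows that
\begin{equation}\label{eq:eff}
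1-\mathrm{eff}(S,l)\asymp\max_m\,[I_{\cen}(m)-I_{S,l}(m)],
\end{equation}
with constants that also depend on the prior.

\section{Characterizing the Tradeoff}

Fix $m$ and a nonempty set $J$ of alternatives $j\ne m$. From now on, $\PP$ and $\E$ without a subscript refer to $\mathbf H_m$. The least information loss against $J$ is
\[
\eps_J(S,l)=\inf_\phi\,\max_{j\in J}\,[I(m,j)-I(m,j;\phi)] .
\]
Among the $\ell_{mj}$, $j\in J$, choose a maximal family that is linearly independent modulo constants. It defines a map $Z:\Omega\to\R^k$ with $k\ge1$, and each $\ell_{mj}$, $j\in J$, is an affine function of $Z$. Let $T_x\subset\R^k$ be the range of the derivative $Z'(x)$. For a linear subspace $V\subset\R^k$, let
\[
\rho(V)=\max_{x\in\Omega}\,[\dim(T_x+V)-\dim V]
\]
be the maximal rank of $Z\bmod V$. By analyticity the maximum is attained almost everywhere, so
\begin{equation}\label{eq:generic}
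\dim(T_x\cap V)=\rho(0)-\rho(V)\quad\text{for almost every }x.
\end{equation}
Also $\rho(V)\ge1$ unless $V=\R^k$, because no nonzero linear function of $Z$ is constant.

\begin{definition}
The memory--bandwidth region of $(m,J)$ is
\[
\mathcal P=\mathrm{conv}\{(\dim V,\rho(V)):V\subset\R^k\}+[0,\infty)^2 .
\]
For real $S,l\ge1$, not both equal to $1$, let $t(S,l)$ be the largest $t>0$ such that $(\log S,\log l)\in t\mathcal P$.
\end{definition}

The following is our main result.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2}, uniformly over all integers $S\ge1$ and $l\ge2$,
\begin{equation}\label{eq:main}
\eps_J(S,l)\asymp e^{-2t(S,l)} .
\end{equation}
If $J=\{j\ne m:I(m,j)=I_{\cen}(m)\}$ is the set of nearest alternatives, then also
\begin{equation}\label{eq:main2}
I_{\cen}(m)-I_{S,l}(m)\asymp e^{-2t(S,l)} .
\end{equation}
\end{theorem}

Write $t_m$ for the function $t$ that belongs to $m$ and its nearest alternatives. By (\ref{eq:eff}), we obtain the answer to Problem (P) up to constant factors.

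\begin{corollary}
Under Assumptions \ref{as:1} and \ref{as:2}, and for a fixed prior, $1-\mathrm{eff}(S,l)\asymp\max_me^{-2t_m(S,l)}$.
\end{corollary}

In this Bayes problem, $k>1$ requires a tie among the nearest alternatives. If every error exponent is to be preserved, one applies (\ref{eq:main}) with all alternatives in $J$, and ties play no role.

Both halves of the proof use one chain of subspaces, constructed like a refined Harder--Narasimhan filtration. Put $V_0=0$. As long as $V_{r-1}\ne\R^k$, let
\[
\sigma_r=\max_{V\supsetneq V_{r-1}}\frac{\rho(V_{r-1})-\rho(V)}{\dim V-\dim V_{r-1}},
\]
and let $V_r$ be a maximizer of least dimension. Put $E_r=V_r/V_{r-1}$ and $k_r=\dim E_r$, and let $T_x^r$ be the image of $T_x\cap V_r$ in $E_r$. Finally put
\[
\gamma(\lambda)=\sum_rk_r\min(\sigma_r,\lambda).
\]

\begin{lemma}\label{le:flag}
(i) We have $1\ge\sigma_1\ge\sigma_2\ge\dots>0$, and $\dim T_X^r=\sigma_rk_r$ almost surely. For each subspace $0\ne F\subsetneq E_r$, almost surely $\dim(T_X^r\cap F)<\sigma_r\dim F$.

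(ii) The broken line through the points $v_r=(\dim V_r,\rho(V_r))$ joins the two axes and lies on the boundary of $\mathcal P$. Moreover,
\begin{equation}\label{eq:t}
t(S,l)=\min_r\frac{\log l+\sigma_r\log S}{\gamma(\sigma_r)} .
\end{equation}
\end{lemma}

\begin{proof}
For $V_{r-1}\subset V\subset V_r$, (\ref{eq:generic}) gives, almost surely,
\[
\dim\big(T_X^r\cap(V/V_{r-1})\big)=\dim(T_X\cap V)-\dim(T_X\cap V_{r-1})=\rho(V_{r-1})-\rho(V).
\]
The dimension statements follow from the choice of $V_r$, and they imply $\sigma_r\le1$. Taking $V=\R^k$ in the definition shows $\sigma_r>0$. If $\sigma_{r+1}>\sigma_r$, then $V_{r+1}$ would have been a better choice than $V_r$. This proves (i).

For an arbitrary $V$, let $F_r$ be the image of $V\cap V_r$ in $E_r$. Then $\dim V=\sum_r\dim F_r$, and almost surely
\begin{equation}\label{eq:split}
\dim(T_X\cap V)\le\sum_r\dim(T_X^r\cap F_r)\le\sum_r\sigma_r\dim F_r .
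\end{equation}
Since $\rho(0)=\sum_r\sigma_rk_r$, for $\lambda\ge0$ we get
\[
\rho(V)+\lambda\dim V\ge\sum_r[\sigma_r(k_r-\dim F_r)+\lambda\dim F_r]\ge\gamma(\lambda).
\]
For $\lambda=\sigma_r$, equality holds at $V_{r-1}$ and at $V_r$. So the segment $[v_{r-1},v_r]$ lies on a supporting line of $\mathcal P$. The broken line runs from $(0,\rho(0))$ to $(k,0)$, so it meets every ray in the quadrant, and (\ref{eq:t}) follows.
\end{proof}

On the $r$th segment, then, one message bit is worth $1/\sigma_r$ memory bits. Formula (\ref{eq:t}) also shows that multiplying $S$ and $l$ by constants changes $t$ by $O(1)$.

\section{Our Proposed Quantizer}

The upper bounds in Theorem \ref{th:main} come from the following construction.

\begin{proposition}\label{pr:ach}
Suppose Assumption \ref{as:1} holds, and fix $\zeta>0$. There is a constant $C_0$ with the following property. Let $S',l'\ge1$ be real numbers, not both $1$, and let $\delta=e^{-t(S',l')}$. Then there is a quantizer $\phi$ with at most $C_0S'$ states (one state if $S'=1$) and at most $C_0l'$ symbols (two symbols if $l'=1$) such that
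\[
I(m,j)-I(m,j;\phi)\le
\begin{cases}C_0\delta^2,& j\in J,\\ \zeta+C_0\delta^2,& j\notin J.\end{cases}
\]
\end{proposition}

To deduce the upper bounds, take $S'=\max(1,S/C_0)$ and $l'=\max(1,l/C_0)$. If both equal $1$, then $t(S,l)$ is bounded and there is nothing to prove. For (\ref{eq:main2}), choose $\zeta$ smaller than every $I(m,j)-I_{\cen}(m)$ with $j\notin J$, $j\neq m$.

The quantizer sends the center of a box that contains $Z(X_i)$, and adds the remainder to registers of precision about $\delta$. The shape of the box divides the work between messages and memory.

\subsection{The codebook}

Change coordinates linearly so that each $V_r$ is spanned by the first $d_r=\dim V_r$ coordinate vectors. By Lemma \ref{le:flag}, for some $r$ and $\theta\in[0,1]$,
\[
(\log S',\log l')=[(1-\theta)v_{r-1}+\theta v_r]\log(1/\delta).
\]
Define side lengths $b_a=1$ for $a\le d_{r-1}$, $b_a=\delta^{1-\theta}$ for $d_{r-1}<a\le d_r$, and $b_a=\delta$ for $a>d_r$.

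Call a set $A$ of coordinates \emph{free} if the map $(Z_a)_{a\in A}$ has rank $|A|$ somewhere. Every singleton is free. A free set has at most $\rho(V_{r-1})$ elements above $d_{r-1}$ and at most $\rho(V_r)$ above $d_r$. Hence
\begin{equation}\label{eq:budget}
\prod_{a=1}^k\frac{b_a}{\delta}=S',\qquad \prod_{a\in A}\frac1{b_a}\le l'\quad\text{for every free }A .
\end{equation}

\begin{lemma}\label{le:code}
There is a measurable map $Q:Z(\Omega)\to\R^k$ with at most $Cl'$ values (one value if $l'=1$) such that $|z_a-Q_a(z)|\le2b_a(1+|z|)^2$ for all $z$ and $a$.
\end{lemma}

\begin{proof}
If $l'=1$, then all $b_a=1$ and we take $Q=0$. Otherwise we use a standard counting argument of tame geometry \cite{yc}. For $u=1,2,4,\dots$ with $u\le l'$, let $\mathcal Z_u=Z(\Omega)\cap[-u,u]^k$. Take a grid of closed boxes with sides $u^2b_a$, shifted uniformly at random. A \emph{flat of type $A$} is obtained by fixing the coordinates in $A$ at grid values.

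For each box that meets $\mathcal Z_u$, take a face of least dimension that meets $\mathcal Z_u$; this may be the box itself. The relative boundary of the face misses $\mathcal Z_u$. The face therefore contains a whole component of the intersection of $\mathcal Z_u$ with the flat that it spans. A face belongs to at most $2^k$ boxes. So the number of boxes meeting $\mathcal Z_u$ is at most $2^kN_0$ times the number of flats meeting $\mathcal Z_u$.

If $A$ is not free, Sard's theorem shows that almost surely no flat of type $A$ meets $\mathcal Z_u$. If $A$ is free or empty, the expected number of flats of type $A$ that meet $[-u,u]^k$ is $\prod_{a\in A}2/(ub_a)\le2^kl'/u$. Thus for some shift, $Cl'/u$ boxes cover $\mathcal Z_u$. The sum over $u$ is at most $Cl'$.

Let $Q(z)$ be the center of a box that contains $z$, for the least $u$ with $z\in\mathcal Z_u$. Then $u\le\max(1,2|z|)$, which gives the bound. If there is no such $u$, put $Q(z)=0$. In this case $|z|>l'/2\ge1/(2b_a)$, so $|z_a|\le2b_a|z|^2$.
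\end{proof}

\subsection{The registers}

The quantizer processes $n=\lceil\delta^{-3}\rceil$ observations. It then transmits its whole memory in $O(1+\log(1/\delta))$ further steps, ignoring the observations made meanwhile. At each time $i\le n$ it sends $Q(Z(X_i))$ and one extra bit. The extra bits are assigned cyclically to $k+1$ slots: one for each coordinate, and one for a counter described below.

Put $\Gamma_i=2(1+|Z(X_i)|)^2$. These variables have all moments. The sensor sets a stored \emph{alarm} bit if some $\Gamma_i$ exceeds $\delta^{-1/8}$.

Fix a coordinate $a$, and write $b=b_a$ and $F=\lceil b/\delta\rceil$. Its inputs are
\[
\xi_i=b^{-1}\big(Z_a(X_i)-Q_a(Z(X_i))\big)\,1\{\Gamma_i\le\delta^{-1/8}\},
\]
so $|\xi_i|\le\min(\Gamma_i,\delta^{-1/8})$. If $F=1$, the inputs are discarded. Otherwise the coordinate has a register with values in
\[
\mathcal G=\{\pm v/(F+1-v):v=0,\dots,F\}\subset[-F,F].
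\]
The two points of $\mathcal G$ on either side of $x\in[-F,F]$ are at most $2(1+|x|)^2/F$ apart. Let $K=(k+1)\E\Gamma_1+1$. Starting from $y_0=0$, the register evolves by
\[
x_i=y_{i-1}-Ks_i+\xi_i,\qquad y_i=x_i+\eta_i .
\]
In the register's own slots, $s_i=\pm1$ is the sign of $y_{i-1}$, with $+1$ at zero, and is sent as the extra bit. In the other slots $s_i=0$. If $|x_i|\le\min(\sqrt F,\delta^{-1/8})$, then $y_i$ is the unbiased random rounding of $x_i$ to its neighbors in $\mathcal G$. Otherwise the register \emph{overflows}: it enters an extra state, in which it always sends $+1$.

For the analysis we use an \emph{ideal} register, which sets $\eta_i=0$ at an overflow and continues. It agrees with the real register until the first overflow. For the ideal register, the $\eta_i$ have mean zero given $x_i$ and the past, and
\begin{equation}\label{eq:reg}
|\eta_i|\le\min\{8,\,2(1+|x_i|)^2/F\},\qquad
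\sum_{i\le\nu}(\xi_i-Ks_i)=y_\nu-\sum_{i\le\nu}\eta_i .
\end{equation}
Let $w_0=0$, and let $w_v$ be its value just before its $v$th slot. The increments $w_{v+1}-w_v$ have bounded conditional moments of every order. When $w_v\ne0$, their conditional mean times the sign of $w_v$ is at most $-1$. The binomial formula gives, for each integer $p\ge1$,
\begin{equation}\label{eq:drift}
\E[w_{v+1}^{2p}\mid\text{past}]\le w_v^{2p}-|w_v|^{2p-1}+C_p .
\end{equation}
Summing over $v$, we obtain, uniformly in $F$ and $\delta$,
\begin{equation}\label{eq:mom}
\sum_{i\le\nu}\E(|x_i|^p+|y_i|^p)\le C_p\,\nu\qquad\text{for all }\nu,p\ge1 .
\end{equation}

A register is \emph{large} if $F\ge\delta^{-1/4}$. It runs for all $n$ steps, and its overflow sets the alarm. Any other register is \emph{small}. It is reset to zero after each of a sequence of periods, and its overflow does not set the alarm. Each period has a deterministic length $\nu\in[F^2,2F^2]$, chosen by (\ref{eq:mom}) so that the ideal register has $\E y_\nu^2\le C$.

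Finally, fix a finite partition of $\Omega$ whose K-L divergences are within $\zeta$ of $I(m,j)$ for all $j$. The counter records how many observations fall in each cell during a window of fixed length, and sends these counts in its slots during the next window. This is possible once the window is long enough, because the counts need only logarithmically many bits. The counter has a bounded number of states.

By (\ref{eq:budget}) and Lemma \ref{le:code}, the quantizer has at most $CS'$ states and $Cl'$ symbols, and two symbols if $l'=1$. If $S'=1$, there are no registers. In that case we append the alarm bit and the current cell of the partition to each message, so that no memory is used.

\subsection{Proof of Proposition \ref{pr:ach}}

Let $\mathcal A$ be the event that there is no alarm. It is determined by the messages. Markov's inequality and (\ref{eq:mom}), with $p$ large, give
\begin{equation}\label{eq:alarm}
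\PP(\mathcal A^c)\le C_pn\delta^{p/8}\le C\delta^4 .
\end{equation}
We claim that the fusion center can estimate $\sum_{i\le n}Z_a(X_i)$ with an error $\mathcal E_a$ such that, for each fixed real $\alpha$,
\begin{equation}\label{eq:mgf}
\E[e^{\alpha\mathcal E_a};\mathcal A]\le\exp(C_\alpha n\delta^2).
\end{equation}
It knows the codewords, so on $\mathcal A$ it only has to estimate $b\sum_i\xi_i$.

\emph{Large registers.} The fusion center learns the $s_i$ and $y_n$. By (\ref{eq:reg}) we may take $\mathcal E_a=-b\sum_i\eta_i$, where $|b\eta_i|\le2\delta(1+|x_i|)^2$. Put $\Xi=\sum_{i\le n}(1+|x_i|)^4$. Hoeffding's lemma, applied conditionally at each step, gives $\E\exp(2\alpha\mathcal E_a-8\alpha^2\delta^2\Xi)\le1$. By the Cauchy--Schwarz inequality it suffices to show that $\E[e^{\beta\delta^2\Xi};\mathcal A]\le\exp(C_\beta n\delta^2)$ for fixed $\beta>0$.

Let $B_v$ be $w_{v+1}^6-w_v^6$ plus the sum of $(1+|x_i|)^4$ over the steps from $w_v$ to $w_{v+1}$. By (\ref{eq:drift}) with $p=3$, its conditional mean is at most $C$. As long as $|w_v|\le\delta^{-1/8}+8$, we have $|B_v|\le C\delta^{-3/4}$. Sum the $B_v$ until this condition fails or time $n$ is covered. On $\mathcal A$ the condition does not fail, and the sum is at least $\Xi$. Hoeffding's lemma now gives
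\[
\E[e^{\beta\delta^2\Xi};\mathcal A]\le\exp\{Cn(\beta\delta^2+\beta^2\delta^{4-3/2})\}\le\exp(C_\beta n\delta^2).
\]

\emph{Small registers.} For each period let $\Theta=\sum(\xi_i-Ks_i)$, with the signs actually sent. If there is no overflow, then $\Theta=y_\nu-\sum\eta_i$. The latter has bounded second moment, because $\E(\sum\eta_i)^2\le C\nu/F^2$ by (\ref{eq:reg}) and (\ref{eq:mom}). An overflow has probability at most $C_pF^{2-p/2}$, and $|\Theta|\le\sum(\Gamma_i+K)$ has $L^4$ norm at most $CF^2$. Taking $p=20$ gives $\E\Theta^2\le C$. In addition,
\[
b|\Theta|\le F\delta\cdot2F^2(\delta^{-1/8}+K)\le C .
\]
Consequently $\E e^{\alpha b(\Theta-\E\Theta)}\le\exp(C_\alpha b^2)\le\exp(C_\alpha F^2\delta^2)$. Take $\mathcal E_a$ to be the sum of $b(\Theta-\E\Theta)$ over the periods. The periods are independent, at most $n/F^2$ of them are complete, and an incomplete last one contributes a bounded term. Since $n\delta^2\ge1$, (\ref{eq:mgf}) follows. The case $F=1$ is the same, with periods of length one and $\Theta=\xi_i$.

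Now let $j\in J$ and $\Lambda=\sum_{i\le n}\ell_{mj}(X_i)$. This is an affine function of $\sum_iZ(X_i)$ with fixed linear part. By (\ref{eq:mgf}) and H\"older's inequality, there is a function $\hat\Lambda$ of the messages with
\begin{equation}\label{eq:both}
\E[e^{\pm(\hat\Lambda-\Lambda)};\mathcal A]\le e^{Cn\delta^2}.
\end{equation}
With the plus sign, this says that $\E_j[e^{\hat\Lambda};\mathcal A]\le e^{Cn\delta^2}$. The log-sum inequality, applied on $\mathcal A$ and on $\mathcal A^c$, shows that the K-L divergence of the messages is at least
\[
\E[\hat\Lambda;\mathcal A]-Cn\delta^2-\log2 .
\]
With the minus sign, (\ref{eq:both}) and Jensen's inequality give $\E[\Lambda-\hat\Lambda;\mathcal A]\le Cn\delta^2+1$. By (\ref{eq:alarm}) and Cauchy--Schwarz, $\E[\Lambda;\mathcal A]\ge nI(m,j)-Cn\delta^2$. So the divergence is at least $n(I(m,j)-C\delta^2)$, and including the seed can only increase it.

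For $j\notin J$, the fusion center receives all the counts, and these are sufficient for the sequence of cells. The divergence is therefore at least $n(I(m,j)-\zeta)$. Dividing by the length $n+O(1+\log(1/\delta))$ completes the proof. \hfill$\square$

\section{Optimality of the Proposed Quantizer}

We write $H$ for discrete entropy, $h$ for differential entropy and $\mathsf I$ for mutual information. For a vector $z$, let $[z]_\delta$ be obtained by rounding each coordinate down to a multiple of $\delta$.

\subsection{An entropy inequality}

\begin{theorem}\label{th:ent}
Under Assumptions \ref{as:1} and \ref{as:2}, there are linear coordinates on $\R^k$ and a constant $C$ with the following property. Let $0<\delta\le1$ and $0\le\lambda\le1$. Let $R$ be independent of $X\sim\PP_m$ and take finitely many values in $\delta\mathbb Z^k$. Then
\begin{equation}\label{eq:ent}
H\big([R+Z(X)]_\delta\big)\ge(1-\lambda)H(R)+\gamma(\lambda)\log(1/\delta)-C .
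\end{equation}
\end{theorem}

The coordinates come from the next lemma. It is a known form of isotropic position \cite{tyler,amr,bcct}, and we include a proof for completeness.

\begin{lemma}\label{le:iso}
There is an inner product on $E_r$ for which the orthogonal projection $P_X$ onto $T_X^r$ satisfies $\E P_X=\sigma_r\Id$.
\end{lemma}

\begin{proof}
Start with any inner product, and write $T=T_X^r$, $\sigma=\sigma_r$ and $d=k_r$. For a positive definite form $G$ of determinant one, let $\Phi(G)=\E\log\det(G|_T)$, the determinant being taken in an orthonormal basis of $T$. We show that $\Phi$ attains its minimum.

Let the eigenvalues of $G$ be $e^{u_1}\ge\dots\ge e^{u_d}$. By the Cauchy--Binet formula,
\[
\det(G|_T)=\sum_{|A|=\sigma d}p_A(T)^2\exp\Big(\sum_{a\in A}u_a\Big),
\]
where the $p_A(T)$ are the Pl\"ucker coordinates of $T$ in the eigenbasis, with $\sum_Ap_A(T)^2=1$. Consider a sequence of forms with $|u|\to\infty$. Pass to a subsequence along which the eigenbasis converges and $u/|u|\to w$. In the limiting basis, choose greedily a set $A$ with $p_A(T)\ne0$ such that, for every $a$, $|A\cap[1,a]|$ is the dimension of the projection of $T$ onto the first $a$ coordinates. By Lemma \ref{le:flag}(i), this dimension almost surely exceeds $\sigma a$ for $1\le a<d$. Since $w\ne0$ and $\sum_aw_a=0$,
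\[
\sum_{a\in A}w_a=\sum_{a<d}(w_a-w_{a+1})\big(|A\cap[1,a]|-\sigma a\big)>0 .
\]
Thus $\liminf|u|^{-1}\log\det(G|_T)>0$ almost surely. These ratios are uniformly bounded, so Fatou's lemma gives $\Phi(G)\to\infty$.

Hence the continuous function $\Phi$ has a minimizer. Take it as the inner product. Differentiating in a symmetric direction $B$ of trace zero gives $\E\,\mathrm{tr}(P_XB)=0$. So $\E P_X$ is a multiple of the identity, and its trace is $\sigma d$.
\end{proof}

Choose coordinates $z=(z^1,z^2,\dots)$ on $\R^k$ such that $V_r=\{z^{>r}=0\}$, where $z^{>r}=(z^{r+1},z^{r+2},\dots)$, and such that $z^r$ is an orthonormal coordinate system on $E_r$ for this inner product.

Let $\mathcal J$ denote Fisher information, that is, the mean squared norm of the score, and let $\mathcal J(\cdot\mid\cdot)$ be its conditional version. The next lemma says that adding $Z^r$ removes a fraction $\sigma_r$ of the Fisher information, up to an error that is integrable over all scales.

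\begin{lemma}\label{le:fisher}
There is an integrable function $\beta\ge0$ on $(0,1]$ with the following property. Let $R$ be finitely valued in $E_r$, let $G$ be standard normal in $E_r$, and let $R,G,X$ be independent. Put $R_u=R+\sqrt u\,G$. Then
\[
\mathcal J\big(R_u+Z^r(X)\,\big|\,Z^{>r}(X)\big)\le(1-\sigma_r)\mathcal J(R_u)+\beta(u),\qquad0<u\le1 .
\]
\end{lemma}

\begin{proof}
Let $B(x)$ be the orthogonal projection onto the kernel of $(Z^{>r})'(x)$, followed by $(Z^r)'(x)$. Its range is $T_x^r$. For a coordinate vector $e$ of $E_r$, put $a_e(x)=B(x)^+e$, where $^+$ denotes the Moore--Penrose inverse. Then
\begin{equation}\label{eq:field}
(Z^r)'(x)\,a_e(x)=P_xe,\qquad (Z^{>r})'(x)\,a_e(x)=0 .
\end{equation}
On matrices of a fixed rank, the Moore--Penrose inverse is a polynomial in the entries divided by the sum of the squared minors of that order. Apply this to $(Z^{>r})'$ and then to $B$. We find a polynomial $g\not\equiv0$ in the entries of $Z'$ such that, on $\{g\ne0\}$, both ranks are constant and each $g\,a_e$ is a polynomial in those entries.

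On $\{g\ne0\}$ put $\kappa_*=\kappa+g^{-2}$. By Assumption \ref{as:2}, its sublevel sets are compact and $\E\log\kappa_*(X)<\infty$. Moreover $\nabla\kappa_*$, $a_e$, $a_e'$ and $\nabla\log f_m$ are bounded by a power of $\kappa_*$. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put
\[
\chi_u=\chi(u^\tau\kappa_*),\qquad b_{u,e}=\mathrm{div}(f_m\chi_ua_e)/f_m .
\]
The field $f_m\chi_ua_e$ is $C^1$ with compact support in $\Omega$. If the constant $\tau>0$ is small enough, the vector $b_u=(b_{u,e})_e$ satisfies $|b_u|\le Cu^{-1/4}$.

Let $\mathsf s$ be the score of $R_u$, evaluated at $R_u$. It is independent of $X$, has mean zero, and satisfies $\E|\mathsf s|^2=\mathcal J(R_u)\le k_r/u$. Let $\psi(y,z)$ be smooth with compact support. We evaluate it and its gradient at $(R_u+Z^r(X),Z^{>r}(X))$. Integration by parts in $R_u$ gives
\[
\E[\nabla_y\psi\cdot(e-\chi_uP_Xe)]=-\E[\psi\;\mathsf s\cdot(e-\chi_uP_Xe)] .
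\]
By (\ref{eq:field}), $\nabla_y\psi\cdot P_xe$ is the derivative of $x\mapsto\psi(R_u+Z^r(x),Z^{>r}(x))$ along $a_e$. Integration by parts in $x$ therefore gives
\[
\E[\nabla_y\psi\cdot\chi_uP_Xe]=-\E[\psi\,b_{u,e}(X)] .
\]
Adding the two identities shows that the conditional score of $R_u+Z^r$ given $Z^{>r}$ is
\[
\E\big[(\Id-\chi_uP_X)\mathsf s+b_u(X)\,\big|\,R_u+Z^r,\,Z^{>r}\big].
\]
Apply Jensen's inequality. The cross term vanishes because $\mathsf s$ is centered and independent of $X$. Also
\[
|(\Id-\chi_uP_X)\mathsf s|^2\le|(\Id-P_X)\mathsf s|^2+|\mathsf s|^2\,1\{\kappa_*(X)>u^{-\tau}\},
\]
and the first term on the right has mean $(1-\sigma_r)\mathcal J(R_u)$ by Lemma \ref{le:iso}. The claim follows with
\[
\beta(u)=k_ru^{-1}\PP(\kappa_*(X)>u^{-\tau})+Cu^{-1/2},
\]
whose integral is $k_r\tau^{-1}\E\log\kappa_*(X)+2C<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ent}]
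We use two elementary facts. First, comparison with a geometric law shows that a random vector $\Delta\in\mathbb Z^d$ satisfies
\begin{equation}\label{eq:geom}
H(\Delta)\le d\log(1+\E|\Delta|)+C_d .
\end{equation}
Second, if $B\in\R^d$ is square integrable and $G$ is an independent standard normal vector, then
\begin{equation}\label{eq:compare}
\big|H([B]_\delta)-\mathsf I(B;B+\delta G)\big|\le C_d .
\end{equation}
Indeed, $H([B]_\delta\mid B+\delta G)$ is bounded by (\ref{eq:geom}), and $\mathsf I(B;B+\delta G\mid[B]_\delta)$ is bounded by the capacity of a Gaussian channel with unit signal-to-noise ratio.

Put $L=\log(1/\delta)$. We first treat one block, in the notation of Lemma \ref{le:fisher}. Let
\[
A(u)=h(R_u)-h(\sqrt u\,G),\qquad A^*(u)=h(R_u+Z^r\mid Z^{>r})-h(\sqrt u\,G).
\]
These are the mutual informations $\mathsf I(R;R_u)$ and $\mathsf I(R+Z^r;R_u+Z^r\mid Z^{>r})$. Conditioning on $X$ shows that $A^*(1)\ge A(1)\ge0$. Put
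\[
d_*=h(R_1)-h(R_{\delta^2})=A(1)-A(\delta^2)+k_rL\ge0 .
\]
By de Bruijn's identity \cite{stam}, the derivative in $u$ of $h(R_u)$, and of $h(R_u+Z^r\mid Z^{>r})$, is half the corresponding Fisher information. Integrating Lemma \ref{le:fisher} over $[\delta^2,1]$ gives
\[
A^*(1)-A^*(\delta^2)+k_rL\le(1-\sigma_r)d_*+C .
\]
Hence, with $\mu_r=\min(\sigma_r,\lambda)$,
\[
A^*(\delta^2)\ge A(\delta^2)+\sigma_rd_*-C\ge A(\delta^2)+\mu_rd_*-C\ge(1-\lambda)A(\delta^2)+\mu_rk_rL-C .
\]
By (\ref{eq:compare}), used also conditionally on $Z^{>r}$,
\begin{equation}\label{eq:block}
H([R+Z^r]_\delta\mid Z^{>r})\ge(1-\lambda)H([R]_\delta)+\mu_rk_rL-C,
\end{equation}
where $C$ does not depend on the law of $R$.

Now let $R$ be as in the theorem. The chain rule gives
\[
H([R+Z]_\delta)\ge\sum_rH\big([R^r+Z^r]_\delta\,\big|\,R^{>r},Z^{>r}\big).
\]
Apply (\ref{eq:block}) to the conditional law of $R^r$ given $R^{>r}$. Since $\sum_rH(R^r\mid R^{>r})=H(R)$ and $\sum_r\mu_rk_r=\gamma(\lambda)$, we obtain (\ref{eq:ent}).
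\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th:main}}

Let $\phi$ be an $(S,l)$-quantizer of length $n$, and suppose that $I(m,j)-I(m,j;\phi)\le\eps$ for all $j\in J$. We may assume $0<\eps\le1$. By repeating $\phi$, we may take $n$ arbitrarily large. Put $\delta=\sqrt\eps$.

Let $\Lambda_{ij}$ be the log-likelihood ratio of $\PP_m$ to $\PP_j$ based on $(\omega,U_{[1,i]},Y_i)$, with $\Lambda_{0j}=0$, and put
\[
e_{ij}=\Lambda_{i-1,j}+\ell_{mj}(X_i)-\Lambda_{ij}.
\]
The first two terms form the log-likelihood ratio of $(\omega,U_{[1,i-1]},Y_{i-1},X_i)$, and these variables determine $(U_i,Y_i)$. Therefore $\E\exp(-e_{ij})=\E_j\exp(\Lambda_{ij})=1$. So $\exp(-e_{ij})$ is a probability density with respect to $\PP$, and $d_{ij}=\E e_{ij}\ge0$ is a K-L divergence. Pinsker's inequality gives
\[
\E|e_{ij}|\le d_{ij}+2\,\E(\exp(-e_{ij})-1)^+\le d_{ij}+\sqrt{2d_{ij}} .
\]
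For $j\in J$ we have $\sum_id_{ij}=nI(m,j)-\E\Lambda_{nj}\le n\eps$. Hence
\begin{equation}\label{eq:track}
\frac1n\sum_{i=1}^n\E|e_{ij}|\le3\delta .
\end{equation}

Collect the $\Lambda_{ij}$ for the $k$ alternatives that define $Z$ into a vector $\Lambda_i$, written in the coordinates of Theorem \ref{th:ent}. Put $R_i=[\Lambda_i]_\delta$ and
\[
H_i=H(R_i\mid\omega,U_{[1,i]}).
\]
Given the seed and the messages, $R_i$ is a function of $Y_i$. So $H_i\le\log S$, and $H_0=0$. The vectors
\[
\Delta_i=\delta^{-1}\big([R_{i-1}+Z(X_i)]_\delta-R_i\big)
\]
have integer entries. By (\ref{eq:track}), $\frac1n\sum_i\E|\Delta_i|\le C$, and (\ref{eq:geom}) gives $\frac1n\sum_iH(\Delta_i)\le C$.

Given $(\omega,U_{[1,i-1]})$, the observation $X_i$ has law $\PP_m$ and is independent of $R_{i-1}$. Theorem \ref{th:ent} therefore yields
\begin{align*}
(1-\lambda)H_{i-1}+\gamma(\lambda)\log(1/\delta)-C
&\le H\big([R_{i-1}+Z(X_i)]_\delta\,\big|\,\omega,U_{[1,i-1]}\big)\\
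&\le\log l+H_i+H(\Delta_i).
\end{align*}
Average over $i$. Since $\sum_i[H_i-(1-\lambda)H_{i-1}]\le(\lambda n+1)\log S$, letting $n\to\infty$ gives
\[
\gamma(\lambda)\log(1/\delta)\le\log l+\lambda\log S+C .
\]
Take for $\lambda$ the $\sigma_r$ that attains the minimum in (\ref{eq:t}). Then $\log(1/\delta)\le t(S,l)+C$, which is the lower bound in (\ref{eq:main}). When $J$ is the set of nearest alternatives, $I_{\cen}(m)-I_{S,l}(m)\ge\eps_J(S,l)$, so the lower bound in (\ref{eq:main2}) follows as well. \hfill$\square$

\begin{remark}
The same proof applies to finite alphabets of any size, provided that the time averages of $H(U_i\mid\omega,U_{[1,i-1]})$ and $H(Y_i\mid\omega,U_{[1,i]})$ under $\PP_m$ are at most $\log l$ and $\log S$. Variable-length coding of the messages or the memory can therefore reduce the loss by at most a constant factor.
\end{remark}

\section{Examples}

\emph{One statistic.} Suppose $k=1$, as happens when $M=2$ or when the nearest alternative is unique. The vertices of $\mathcal P$ are $(0,1)$ and $(1,0)$, and the loss is of order $(lS)^{-2}$. This covers the example of \cite{wm}, where $X\sim N(\mu,1)$ and $\mu\in\{0,-1,1\}$, because all log-likelihood ratios are affine in $X$. Thus
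\[
1-\mathrm{eff}(S,l)\asymp(lS)^{-2}.
\]
Up to a constant factor in the loss, it does not matter how a given number of bits is divided between the memory and the message.

\emph{Real observations.} If $q=1$, then $\rho(V)=1$ for every $V\ne\R^k$. The vertices are $(0,1)$ and $(k,0)$, and
\[
\eps_J(S,l)\asymp l^{-2}S^{-2/k}.
\]
For instance, replace the normal noise above by Cauchy noise. At $\mu=0$ the two alternatives are tied, and their log-likelihood ratios are independent modulo constants. So $1-\mathrm{eff}(S,l)\asymp l^{-2}S^{-1}$, and one message bit is now worth two memory bits.

\emph{A changing exchange rate.} Let $X=(X',X'')$ be standard bivariate normal under $\mathbf H_m$. Let $J$ consist of three alternatives, which change the mean of $X'$, the mean of $X''$ and the variance of $X''$, respectively. Up to an affine map, $Z=(x',x'',x''^2)$. Here $\rho(0)=2$, and $\rho(V)=1$ when $V$ is the first axis. The vertices are $(0,2)$, $(1,1)$ and $(3,0)$, so
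\[
\eps_J(S,l)\asymp
\begin{cases}(lS)^{-1},& S\le l,\\ l^{-4/3}S^{-2/3},& S\ge l.\end{cases}
\]
The first $\log_2l$ bits of memory are spent on $X'$ alone, and each replaces one message bit. Each further bit replaces only half a message bit.

\emph{Covariance matrices.} Let $X$ be centered normal in $\R^q$. Suppose that the differences between the inverse covariance matrices under $\mathbf H_j$, $j\in J$, and under $\mathbf H_m$ span the symmetric matrices. Up to an affine map, $Z=xx^{\top}$, with $k=q(q+1)/2$ and $\rho(0)=q$. By (\ref{eq:split}), the last $V_r$ with $\sigma_r=\sigma_1$ contains every $V$ that satisfies $\rho(0)-\rho(V)=\sigma_1\dim V$. It is therefore invariant under the maps $z\mapsto BzB^{\top}$, $B$ invertible, since these preserve $\rho$. This action is irreducible, so that subspace is all of $\R^k$. The vertices are $(0,q)$ and $(k,0)$, and
\[
\eps_J(S,l)\asymp l^{-2/q}S^{-4/(q(q+1))}.
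\]
One message bit is worth $(q+1)/2$ memory bits.

The case $q=2$, $l=S$ shows why counting is not enough. After $n$ steps the messages and the memory take at most $l^nS$ values, while $\sum_{i\le n}Z(X_i)$ has dimension $\min(2n,3)$. The resulting quantization bounds on the loss are at best of order $S^{-2}$. The true order is $S^{-5/3}$.

In the last two examples the alternatives can be scaled to have equal divergences from $\mathbf H_m$. The same formulas then describe $I_{\cen}(m)-I_{S,l}(m)$.

\section{Conclusion}

For a single sensor and densities satisfying Assumptions \ref{as:1} and \ref{as:2}, we have determined the loss of asymptotic efficiency in decentralized multihypothesis sequential detection, up to constant factors, for every memory size and message size. The answer depends only on the tangent spaces of the log-likelihood ratio map. The same chain of subspaces tells the sensor which statistics to store and proves that no other use of its memory is substantially better.

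We have not determined the constant factors. Theorem \ref{th:main} therefore does not identify the best quantizer for a particular small $S$ and $l$. Networks with conditionally dependent sensors also remain open, since there the log-likelihood ratio is not in general a sum of local terms.

\end{document}
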